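# Neyman-Scott Processes with Dependent Latent Events: A Classification of Gibbs Partition Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman-Scott processes (NSPs) explain clustered data by latent events, each of which emits a Poisson number of data points. Wang, Degleris, Williams and Linderman showed that Poisson latent events with independent gamma weights induce a partition distribution of product, or Gibbs, form. We give a converse that allows arbitrary dependence among the number, weights and locations of the latent events. We ask that the Gibbs form survive random thinning of the data, as it does for gamma weights. If three latent events can occur, and realizations with fewer than two are set aside, there are exactly three families of solutions: i.i.d. events, mixed Poisson processes, and processes whose normalized weights are of Gibbs type given their total. This extends the Gnedin-Pitman characterization to partitions that are not consistent in the sample size, and it rules out repulsion between locations. We show that two thinning levels are not enough for the classification. The gamma formula itself needs only one: it holds exactly when the normalized weights are symmetric Dirichlet given their number and total.

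## 1 Introduction

Spikes arrive in bursts, seedlings gather around parent trees, and documents accumulate around world events. A Neyman-Scott process (NSP) [1] attributes such data to unobserved *latent events*. Each has a location and a weight, and scatters a Poisson number of data points whose mean is that weight. Much of the inference problem consists of partitioning the data according to their latent parents.

Wang et al. [2] found the prior distribution of this partition when the latent events form a Poisson process and carry independent $\mathrm{Ga}(\alpha,\beta)$ weights. By their Theorem 1, the probability of seeing $N$ data points, grouped into a given partition $\mathcal C$ with cluster sizes $n_1,\dots,n_k$, is

$$
p(N,\mathcal C)=V_{N,k}\prod_{j=1}^k\frac{\Gamma(n_j+\alpha)}{\Gamma(\alpha)} \tag{1}
$$

for an explicit array $V$. This is a *Gibbs form*: there is one factor for each cluster, and one more that depends only on $N$ and $k$. It underlies their collapsed sampler and their links to mixture of finite mixture models (MFMMs) [3] and Dirichlet process mixture models (DPMMs).

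Independence is often doubtful. The bursts of a neuron may draw on a limited resource, which makes their weights negatively dependent. They may share an unknown gain, which makes them positively dependent. A refractory period may keep the burst times apart. Which of these effects are compatible with a Gibbs form? Wang et al. leave dependent weights for future work and suggest repulsive point processes as one route.

Several sufficient conditions are known. Product formulas hold for general Poisson intensities [4, 5] and, given an auxiliary variable, for any random number of i.i.d. weights [6]. Beraha et al. [7] use Palm calculus to treat interacting locations with i.i.d. weights, where the formulas generally do not factor over clusters.

The closest converse is due to Gnedin and Pitman [8]. They classified the Gibbs partitions that are *self-consistent*, meaning that deleting a point from the partition of $N$ points gives the law for $N-1$ points. NSP partitions generally lack this property [5], so their theorem does not apply. For feature allocations, Battiston et al. [9] classified product forms, and Beraha et al. [10] characterized mixed Poisson and mixed binomial priors by a predictive condition. Granovsky and Kryvoshaev [11] determined which coagulation processes have Gibbs distributions at all times.

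In this paper, we replace self-consistency by stability under thinning and classify the latent processes that result (Theorem 1). The class contains the independent families above and the Gnedin-Pitman family, with a total weight that may depend arbitrarily on the mixing variable of that family. It contains nothing else. That these families have Gibbs partitions is routine and largely known. To our knowledge, their exhaustiveness is new. We then give exact converses to (1) and to the DPMM connection, and show that the thinning hypothesis cannot simply be dropped.

## 2 Neyman-Scott Processes with General Latent Events

Let $\Theta$ be a standard Borel space that holds the location and any other parameters of a latent event, and let $S=(0,\infty)\times\Theta$. A *latent process* is any point process

$$
\Phi=\{(w_l,\theta_l)\}_{l=1}^L\quad\text{on } S,\qquad\text{with}\quad T=\sum_l w_l<\infty \text{ almost surely}.
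$$

The number $L$ may be infinite and points may be repeated. We assume no independence and no moment conditions.

### 2.1 Exposure and the Gibbs form

At *exposure* $t>0$, latent event $l$ emits a $\mathrm{Po}(tw_l)$ number of data points, independently across $l$ given $\Phi$. The usual model has $t=1$. An exposure $t<1$ results from keeping each data point independently with probability $t$.

Label the $N$ data points in random order and group them by parent. We say that a vector of cluster sizes $\mathbf n=(n_1,\dots,n_k)$ with sum $N$ belongs to the *class* $(N,k)$. For a measurable rectangle $\mathbf A=A_1\times\dots\times A_k\subseteq\Theta^k$, define

$$
F_t(\mathbf n;\mathbf A)=\mathbb E\Big[e^{-tT}\sum_{l_1,\dots,l_k}^{\neq}\ \prod_{j=1}^k w_{l_j}^{n_j}\,1_{A_j}(\theta_{l_j})\Big],\qquad f_t(\mathbf n)=F_t(\mathbf n;\Theta^k), \tag{2}
$$

where the sum runs over distinct indices. Given $\Phi$, the count $N$ is $\mathrm{Po}(tT)$, and parents are drawn independently with probabilities $w_l/T$. Hence $t^NF_t(\mathbf n;\mathbf A)/N!$ is the probability of seeing $N$ points, in a given partition with sizes $\mathbf n$, whose parents have parameters in $\mathbf A$.

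**Definition 1.** The latent process is *Gibbs at exposure $t$* if there are numbers $v_{N,k}\ge0$ and finite measures $W_n$ on $\Theta$ such that

$$
F_t(\mathbf n;\mathbf A)=v_{N,k}\prod_{j=1}^kW_{n_j}(A_j)\qquad\text{for all }k\ge2,\ \mathbf n,\ \mathbf A. \tag{3}
$$

Both $v$ and $W$ may depend on $t$ in any way. When $\Theta$ is a single point, (3) concerns the partition alone. Omitting $k\le1$ then loses nothing, because each such class has just one member.

Thinning the model of Wang et al. only replaces $\beta$ by $\beta/t$. Their model is therefore Gibbs at every exposure.

### 2.2 Three families of latent processes

Write $(x)_n$ for the rising factorial and $x^{\underline k}$ for the falling factorial.

**Type I: independent events.** The number $L$ is finite, with any distribution. Given $L$, the events are i.i.d. from a probability measure $\nu$ on $S$.

**Type II: mixed Poisson events.** Given a random variable $Z>0$, the process is Poisson with intensity $Z\nu$. Here $\nu$ is an infinite measure on $S$ with $\int\min(1,w)\,d\nu<\infty$.

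**Type III: Gibbs-type proportions.** Given the weights, the parameters are i.i.d. from a fixed distribution $H$. For a fixed $\sigma\in[-\infty,1)$ and some functions $U_{N,k}$, the weights satisfy

$$
\mathbb E\Big[\sum^{\neq}_{l_1,\dots,l_k}\prod_{j=1}^k(w_{l_j}/T)^{n_j}\ \Big|\ T\Big]=U_{N,k}(T)\prod_{j=1}^k(1-\sigma)_{n_j-1}\qquad\text{on }\{T>0\}. \tag{4}
$$

For $\sigma=-\infty$ we read $(1-\sigma)_{n-1}$ as 1.

Gnedin and Pitman [8, Theorem 12], together with Kingman's correspondence [12], make (4) explicit. It holds exactly when, given $T>0$, the ranked normalized weights follow a mixture of these laws:

- for $\sigma<0$, ranked symmetric Dirichlet vectors with parameter $|\sigma|$ and finite length (equal weights if $\sigma=-\infty$);
- for $\sigma=0$, the Poisson-Dirichlet laws $\mathrm{PD}(\gamma)$ with $0\le\gamma<\infty$, which are the weights of a Dirichlet process;
- for $0<\sigma<1$, the normalized jumps of a $\sigma$-stable subordinator on $[0,1]$ conditioned on their sum, and the single weight 1.

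Their list also includes the partition into singletons, which cannot occur here because the normalized weights sum to one. The law of $T$ is unrestricted, and the mixture may depend on $T$.

## 3 Neyman-Scott Processes and Gibbs Partitions

### 3.1 The latent processes with Gibbs partition distributions

Our main result says that these three families are the only ones.

**Theorem 1.** *Let $\Phi$ be a latent process with $\mathbb P(L\ge3)>0$. The following are equivalent.*

*(a) $\Phi$ is Gibbs at each exposure in a set that has an accumulation point in $(0,\infty)$.*

*(b) $\Phi$ is Gibbs at every exposure.*

*(c) The conditional law of $\Phi$ given $L\ge2$ is of type I, II or III.*

*For a process of one of these types, (3) holds for all $k\ge1$ with the following factors.*

| Type | $W_n(A)$ | $v_{N,k}$ |
|---|---|---|
| I | $\int w^ne^{-tw}1_A(\theta)\,d\nu$ | $\mathbb E\big[L^{\underline k}\,(\int e^{-tw}d\nu)^{L-k}\big]$ |
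| II | $\int w^ne^{-tw}1_A(\theta)\,d\nu$ | $\mathbb E\big[Z^k\exp\{-Z\int(1-e^{-tw})\,d\nu\}\big]$ |
| III | $(1-\sigma)_{n-1}H(A)$ | $\mathbb E\big[e^{-tT}T^NU_{N,k}(T)\big]$ |

The proof is in Appendix A. Conditioning on $L\ge2$ is unavoidable, since realizations with at most one event contribute nothing to (3).

Theorem 1 of [2] is the first row with $t=1$, $L$ Poisson and $\nu=\mathrm{Ga}(\alpha,\beta)\otimes H$. That model is also of type III, with $\sigma=-\alpha$. The setting of Gnedin and Pitman corresponds to $T=1$, where the exposure plays no role and type III suffices.

The idea of the proof is to differentiate (3) in $t$. Gnedin and Pitman show that self-consistency forces $W_{n+1}/W_n$ to be affine in $n$ [8, Lemma 2]. Our differentiated identity leaves exactly one alternative: $v_{N,k}$ is eventually geometric in $N$, with the same ratio for every $k$. The affine case leads to type III, and the geometric case to types I and II.

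The first consequence concerns repulsive and attractive priors on locations.

**Corollary 2.** *Suppose that $L<\infty$ almost surely, that $\mathbb P(L\ge3)>0$, and that (a) holds. Then there is a distribution $H$ such that, given $L=\ell$ for any $\ell\ge2$, the parameters are i.i.d. from $H$.*

*Proof.* Type II has $L=\infty$, and types I and III have the stated property. ∎

So no choice of weights, however they depend on the locations and on one another, makes a refractory period or a Strauss interaction compatible with (a).

The second consequence concerns collapsed sampling. Let $e_j$ be the $j$th unit vector. The prior odds of placing a data point in cluster $i$ rather than cluster $j$ are $f_t(\mathbf n+e_i)/f_t(\mathbf n+e_j)$.

**Corollary 3.** *Let $\Theta$ be a single point and $\mathbb P(L\ge3)>0$. These odds are, at each exposure, a function of $(n_i,n_j)$ alone if and only if (c) holds.*

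*Proof.* Equation (3) gives the property. Conversely, fix $t$, call the function $\psi$, and put $r_n=\psi(n,1)$. Taking $\mathbf n=(a,b,1)$ shows that $\psi(a,b)=r_a/r_b$. Hence $f_t(\mathbf n)/\prod_j(r_1\cdots r_{n_j-1})$ is unchanged when one point moves between clusters without emptying either. Such moves connect each class, so (b) holds. ∎

### 3.2 Connections to mixture models at a single exposure

For the particular cluster factors in (1), one exposure suffices.

**Theorem 4.** *Fix $\alpha>0$ and one exposure $t$. The partition distribution of a latent process has the form (1), for some array $V$, if and only if $L<\infty$ almost surely and, given $(L,T)$ with $L\ge1$, the normalized weights in random order are $\mathrm{Dir}(\alpha,\dots,\alpha)$. In that case, for $N\ge1$,*

$$
V_{N,k}=\frac{t^N}{N!}\,\mathbb E\Big[e^{-tT}\,T^N\,L^{\underline k}\,\frac{\Gamma(L\alpha)}{\Gamma(L\alpha+N)};\ L\ge1\Big].
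$$

The proof is in Appendix A. Formula (1) therefore characterizes MFMM proportions, with an arbitrary joint law for the number of components and their total weight. This includes the bursting neuron with a fixed total resource, and the one whose gamma weights share a random gain.

Wang et al. obtain the DPMM as a limit of gamma-weight models. The same argument identifies every latent process that gives its partition distribution exactly.

**Corollary 5.** *Fix $\gamma>0$ and one exposure $t$, and suppose $\mathbb P(T>0)>0$. The partition given $N$ follows the Chinese restaurant distribution with concentration $\gamma$ for every $N$ if and only if, given $T>0$, the ranked normalized weights are $\mathrm{PD}(\gamma)$ and independent of $T$.*

*Proof.* Sufficiency is immediate from (2). For necessity, Lemma 3(i) in Appendix A gives (4) with $\sigma=0$. So there is a random variable $G\ge0$ such that the proportions are $\mathrm{PD}(G)$ given $(G,T)$ on $\{T>0\}$. Put $Y=e^{-tT}T^3/\{(G+1)(G+2)\}$. The partition probabilities for $N=3$ give $\mathbb E[YG]=\gamma\,\mathbb E[Y]$ and $\mathbb E[YG^2]=\gamma^2\,\mathbb E[Y]$. Thus $\mathbb E[Y(G-\gamma)^2]=0$, and $G=\gamma$ on $\{T>0\}$. ∎

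### 3.3 How many exposures are needed

For general cluster factors, the accumulation point in Theorem 1 matters.

**Proposition 1.** *For any $0<t_1<t_2$, there is a latent process with $L=\infty$ that is Gibbs on an infinite set of exposures containing $t_1$ and $t_2$, but is not of type I, II or III.*

The example, given in Appendix A, mixes two Poisson processes whose weights lie on a geometric grid.

## 4 Urn Schemes and Self-Consistency

Theorem 2 and Proposition 1 of [2] assert that the gamma-weight partitions are generated by a discrete urn and are self-consistent. These two statements do not hold for $\alpha>0$, which is why Theorem 1 cannot be deduced from [8].

To see this, let $\overline L$ be the mean number of latent events and put $g=\alpha\overline L\{\beta/(1+\beta)\}^\alpha$. Given $N$, formula (1) is proportional to $\prod_j g\,(1+\alpha)_{n_j-1}$. The probability that points 1 and 2 share a cluster is

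$$
\frac{1+\alpha}{1+\alpha+g}\quad\text{for }N=2,\qquad
\frac{(1+\alpha)(2+\alpha+g)}{(1+\alpha)(2+\alpha+3g)+g^2}\quad\text{for }N=3.
$$

These agree only if $\alpha g=0$. For $\alpha=g=1$ they are $2/3$ and $8/13$. Zhou et al. [5] already observed this dependence on the sample size in the same family. The collapsed sampler of [2] uses only (1) and is unaffected.

A valid urn runs in exposure time, as in the mixed Poisson view of species sampling [4, 13]. Let each latent event emit points at rate $w_l$, and label the points in order of arrival. The joint density of the arrival times and the partition up to time $t$ is $f_t(\mathbf n)$. A new point therefore joins cluster $j$ at rate $f_t(\mathbf n+e_j)/f_t(\mathbf n)$ and starts a cluster at rate $f_t(\mathbf n,1)/f_t(\mathbf n)$. The table in Theorem 1 gives these rates for all three types. For gamma weights they are

$$
\frac{n_j+\alpha}{\beta+t}\qquad\text{and}\qquad\frac{\alpha\overline L\,\beta^\alpha}{(\beta+t)^{1+\alpha}}.
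$$

At $t=1$ these are proportional to the weights $n_j+\alpha$ and $g$ used in [2].

## 5 Discussion

Theorem 1 settles how far the assumptions behind (1) can be relaxed while keeping a Gibbs form that is stable under thinning. Weights may have any distribution and may depend on their own locations, provided the events are i.i.d. or mixed Poisson. Any further dependence among the weights requires Gibbs-type proportions and locations that are independent of them. Interaction between locations is excluded, so models with repulsion need non-factorizing formulas such as those of [7].

We have not treated processes that never have more than two latent events. We have also not classified the processes that are Gibbs at just one exposure with arbitrary cluster factors; Proposition 1 shows that this class is strictly larger. It would be interesting to know whether some larger finite set of exposures can replace condition (a).

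## Appendix A: Proofs

Call $k$ *attainable* if $\mathbb P(L\ge k)>0$. Then $f_t(\mathbf n)>0$ exactly when the length of $\mathbf n$ is attainable. A *configuration* is a counting measure on $S$ with $T<\infty$. It has at most $T/\eta$ points with $w\ge\eta$.

### A.1 Preliminary lemmas

**Lemma 1.** *The function $t\mapsto F_t(\mathbf n;\mathbf A)$ is finite and real analytic on $(0,\infty)$, and*

$$
-\partial_tF_t(\mathbf n;\mathbf A)=\sum_{j=1}^kF_t(\mathbf n+e_j;\mathbf A)+F_t\big((\mathbf n,1);\mathbf A\times\Theta\big). \tag{5}
$$

*Proof.* The sum in (2) is at most $T^N$, so $F_t$ is a Laplace transform that converges for all $t>0$. Applying $-\partial_t$ inserts a factor $T=\sum_lw_l$. The index $l$ either equals one of $l_1,\dots,l_k$ or differs from all of them, which gives (5). ∎

For a finite measure $Q$ on configurations, the *factorial moment measures* $M_k$ on $S^k$ are defined by

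$$
\int h\,dM_k=\int\sum^{\neq}h(s_{l_1},\dots,s_{l_k})\,dQ,\qquad s_l=(w_l,\theta_l).
$$

If $Q=e^{-tT}\mathbb P$, then $F_t(\mathbf n;\mathbf A)=\int\prod_jw_j^{n_j}1_{A_j}(\theta_j)\,dM_k$. We use the standard fact that a finite measure on $[0,\infty)^k$ with an exponential moment is determined by its mixed moments.

**Lemma 2.** *Let $Q$ be a finite measure on configurations with $\int e^{\epsilon T}dQ<\infty$ for some $\epsilon>0$.*

*(i) Let $m\ge1$. If a measure $M$ on $S^k$ gives the same integral as $M_k$ to every function $\prod_jw_j^{n_j}1_{A_j}(\theta_j)$ with all $n_j\ge m$, then $M=M_k$.*

*(ii) If a finite measure $Q'$ on configurations has the same factorial moment measures as $Q$ for all $k\ge2$, then $Q'=Q$ on $\{L\ge2\}$.*

*Proof.* (i) Fix $\mathbf A$. Multiply $M$ and $M_k$ by $\prod_jw_j^m1_{A_j}(\theta_j)$ and project onto the weights. The two projections have the same moments. The one from $M_k$ has an exponential moment, because $\int T^{km}e^{\epsilon T/2}dQ<\infty$. So they are equal. The finite measures $\prod_jw_j^m\cdot M$ and $\prod_jw_j^m\cdot M_k$ therefore agree on rectangles, and hence everywhere.

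(ii) Put $\chi=\sum_{i\ne j}w_iw_j$. It is at most $T^2$, and is positive exactly on $\{L\ge2\}$. Multiplying a sum over distinct $k$-tuples by $\chi$ gives finitely many sums over distinct tuples. Each of these tuples has length at least two, since it contains $i$ and $j$. Hence $\chi Q$ and $\chi Q'$ have the same finite mass and the same factorial moment measures of every order.

Let $h:S\to[0,1]$ be measurable and vanish for $w<\eta$. Define

$$
G(z)=\int\prod_l\big(1-zh(s_l)\big)\,\chi\,dQ,
$$

and define $G'$ from $Q'$ in the same way. On the disc $|z-1|<1$ every factor has modulus at most one, so both functions are holomorphic there.

Expanding the product gives a power series for each function, with coefficients determined by the common factorial moment measures. For $|z|<\epsilon\eta$, the sum of the absolute values of its terms is at most $\int e^{|z|T/\eta}T^2\,dQ<\infty$. Thus $G=G'$ near zero. This neighborhood meets the disc, so $G(1)=G'(1)$.

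The values $G(1)$, as $h$ and $\eta$ vary, give the Laplace functional of $\chi Q$, which determines it [14]. Hence $\chi Q=\chi Q'$. ∎

### A.2 The affine case

**Lemma 3.** *Let $a\ge0$, $r_n=1+a(n-1)$ and $R_n=r_1\cdots r_{n-1}$. Suppose that at one exposure $t$, we have $f_t(\mathbf n)=v_{N,k}\prod_jR_{n_j}$ for all $k\ge2$.*

*(i) The weights satisfy (4) with $\sigma=1-1/a$, where $\sigma=-\infty$ if $a=0$.*

*(ii) If also $L\ge2$ almost surely, and $F_t(\mathbf n;\mathbf A)=f_t(\mathbf n)\prod_jH(A_j)$ for all $k\ge2$ and some distribution $H$, then $\Phi$ is of type III.*

*Proof.* (i) The hypothesis extends to $k=1$ by defining $v_{N,1}=f_t(N)/R_N$. Put $X_{\mathbf n}=\sum^{\neq}\prod_jw_{l_j}^{n_j}$. As in Lemma 1,

$$
TX_{\mathbf n}=\sum_jX_{\mathbf n+e_j}+X_{(\mathbf n,1)}.
$$

Moreover, $\sum_jr_{n_j}=k+a(N-k)$ is constant on each class. Induction on $i$ now gives

$$
\mathbb E[T^ie^{-tT}X_{\mathbf n}]=v^{(i)}_{N,k}\prod_jR_{n_j},
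$$

where $v^{(0)}=v$ and $v^{(i+1)}_{N,k}=\{k+a(N-k)\}\,v^{(i)}_{N+1,k}+v^{(i)}_{N+1,k+1}$.

The measures $B\mapsto\mathbb E[e^{-tT}X_{\mathbf n};\,T\in B]/\prod_jR_{n_j}$ therefore have the same moments for all $\mathbf n$ in a class. They have exponential moments, so they coincide. Thus $\mathbb E[X_{\mathbf n}\mid T]/\prod_jR_{n_j}$ is almost surely constant on each class. This is (4), since $R_n=a^{n-1}(1-\sigma)_{n-1}$ for $a>0$ and $R_n=1$ for $a=0$.

(ii) Keep the weights of $\Phi$ and redraw its parameters independently from $H$. Call the resulting law $\mathbb P'$. It has the same functions $F_t$ as $\mathbb P$ for $k\ge2$. Both parts of Lemma 2, applied to $e^{-tT}\mathbb P$ and $e^{-tT}\mathbb P'$, give $\mathbb P'=\mathbb P$. ∎

### A.3 The geometric case

The next lemma is a moment version of the classical characterization of mixed Poisson and mixed binomial processes by symmetry [15]; see also [10]. We prove it directly, because our hypothesis omits small values of $N-k$.

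**Lemma 4.** *Suppose that $L\ge2$ almost surely. Suppose there are $m\ge1$, numbers $b_k\ge0$ and finite measures $W_n$ such that*

$$
F_1(\mathbf n;\mathbf A)=b_k\prod_jW_{n_j}(A_j)\qquad\text{whenever }k\ge2\text{ and }N-k\ge m.
$$

*Then $\Phi$ is of type I or II.*

*Proof.* Let $Q=e^{-T}\mathbb P$, with factorial moment measures $M_k$. Since $f_1(m+1,m+1)>0$, both $b_2$ and $W_{m+1}(\Theta)$ are positive. Define a nonzero measure on $S$ by

$$
\rho(B)=\frac1{b_2W_{m+1}(\Theta)}\int1_B(s_1)\,w_2^{m+1}\,M_2(ds_1,ds_2).
$$

The hypothesis for $\mathbf n=(n,m+1)$ gives $\int w^n1_A(\theta)\,d\rho=W_n(A)$ for every $n\ge1$. In particular, $\int w\,d\rho<\infty$. Lemma 2(i), with all parts at least $m+1$, yields

$$
M_k=b_k\,\rho^{\otimes k}\qquad\text{for all }k\ge2. \tag{6}
$$

*Suppose $\rho$ is finite.* Then $\int L^{\underline k}\,dQ=b_k\rho(S)^k$ for $k\ge2$, so $L$ is finite almost surely. Let $Q'$ give $L$ the same distribution as $Q$ does, with events i.i.d. from $\rho/\rho(S)$ given $L$. Its factorial moment measures are also given by (6), so $Q=Q'$ by Lemma 2(ii).

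On $\{L=\ell\}$, the measure $\mathbb P=e^TQ$ is therefore a multiple of the image of $(e^w\rho)^{\otimes\ell}$. As $\mathbb P$ is finite, so is $e^w\rho$. Thus $\Phi$ is of type I, with $\nu$ proportional to $e^w\rho$.

*Suppose $\rho$ is infinite.* Let $K_\eta$ count the events with $w\ge\eta$, and let $\rho_\eta=\rho(w\ge\eta)$. This is finite and tends to infinity as $\eta\downarrow0$. By (6),

$$
\int K_\eta^{\underline k}\,dQ=b_k\rho_\eta^k\qquad(k\ge2).
$$

The inequality $K\le1+\sqrt{K(K-1)}$ and Cauchy-Schwarz give $\int K_\eta\,dQ=O(\rho_\eta)$. Writing powers in terms of falling factorials, we obtain

$$
\int(K_\eta/\rho_\eta)^k\,dQ\longrightarrow b_k\qquad(k\ge2).
$$

Every moment is bounded as $\eta\downarrow0$. Along a subsequence, the distributions of $K_\eta/\rho_\eta$ under $Q$ therefore converge, with their moments, to a finite measure $\kappa$ on $[0,\infty)$. It satisfies $\int z^k\kappa(dz)=b_k$ for $k\ge2$.

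Write $\mathrm{PP}(\mu)$ for the law of the Poisson process with intensity $\mu$. Since $\int w\,d\rho<\infty$, the mixture $\int\mathrm{PP}(z\rho)\,\kappa(dz)$ is a finite measure on configurations. Its factorial moment measures are given by (6). Under $\mathrm{PP}(z\rho)$, the number of events is infinite for $z>0$ and zero for $z=0$. Lemma 2(ii) thus gives

$$
Q=\int_{(0,\infty)}\mathrm{PP}(z\rho)\,\kappa(dz).
$$

Put $I=\int(e^w-1)\,d\rho$. Campbell's formula gives $1=\int e^TdQ=\int_{(0,\infty)}e^{zI}\kappa(dz)$, so $I<\infty$. The same formula shows that $e^T\,\mathrm{PP}(z\rho)=e^{zI}\,\mathrm{PP}(z\nu)$, where $\nu=e^w\rho$. Hence $\mathbb P$ is a mixture of the laws $\mathrm{PP}(z\nu)$ over $z>0$. Finally, $\nu$ is infinite and $\int\min(1,w)\,d\nu\le2I$. So $\Phi$ is of type II. ∎

### A.4 Proof of Theorem 1

**The formulas, and (c) ⇒ (b).** For type I, condition on $L$ in (2). There are $L^{\underline k}$ tuples, and each of the other $L-k$ events contributes $\int e^{-tw}d\nu$. For type II, condition on $Z$ and apply the multivariate Mecke equation and Campbell's formula [14]. For type III, condition on $T$ and use (4). This gives the table.

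For $k\ge2$, conditioning on $L\ge2$ only divides $F_t$ by $\mathbb P(L\ge2)$. So (c) implies (b), and (b) clearly implies (a). For the same reason, we may assume from now on that $L\ge2$ almost surely.

**(a) ⇒ (b).** Define the following functions of $t$, which are real analytic by Lemma 1:

$$
r_n=\frac{f_t(n+1,1)}{f_t(n,2)},\qquad R_n=r_1\cdots r_{n-1},\qquad H_n(A)=\frac{F_t((n,1);A\times\Theta)}{f_t(n,1)},
$$

$$
v_{N,k}=\frac{f_t(N-k+1,1,\dots,1)}{R_{N-k+1}},
$$

where the last argument has $k$ parts. Note that $r_1=R_1=1$, that $r_n>0$, and that $H_n$ is a probability measure.

Suppose (3) holds at $t$, and put $\omega_n=W_n(\Theta)$, which is positive. Then $H_n=W_n/\omega_n$ and $r_n=\omega_{n+1}\omega_1/(\omega_n\omega_2)$. Consequently,

$$
\prod_j\omega_{n_j}=\omega_1^k(\omega_2/\omega_1)^{N-k}\prod_jR_{n_j}.
$$

It follows that $\Phi$ is Gibbs at $t$ if and only if, with the functions just defined,

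$$
F_t(\mathbf n;\mathbf A)=v_{N,k}\prod_jR_{n_j}H_{n_j}(A_j)\qquad\text{for all }k\ge2,\ \mathbf n,\ \mathbf A. \tag{7}
$$

Each instance of (7) equates two real analytic functions of $t$. Under (a), it therefore holds on all of $(0,\infty)$.

**(b) ⇒ (c).** For attainable $k\ge2$, define

$$
c_{N,k}=\frac{v_{N+1,k}}{v_{N,k}},\qquad\phi_{N,k}=\frac{v_{N+1,k+1}}{v_{N,k}},\qquad u_{N,k}=-\partial_t\log v_{N,k},\qquad g_n=-\partial_t\log R_n.
$$

Insert (7) into (5) with $\mathbf A=\Theta^k$, and divide by $f_t(\mathbf n)$. This gives

$$
u_{N,k}+\sum_jg_{n_j}=\phi_{N,k}+c_{N,k}\sum_jr_{n_j}. \tag{8}
$$

Next take $n_1=n$ and $\mathbf A=A\times\Theta^{k-1}$, so that $F_t(\mathbf n;\mathbf A)=f_t(\mathbf n)H_n(A)$. Every term on the right of (5) carries the factor $H_n(A)$, except the term $j=1$, which carries $H_{n+1}(A)$. Subtracting $H_n(A)$ times the identity (5) for $f_t$, we obtain

$$
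-\partial_tH_n(A)=c_{N,k}\,r_n\,\{H_{n+1}(A)-H_n(A)\}\qquad\text{whenever }N-k\ge n-1. \tag{9}
$$

Write $\Delta^2h_n=h_{n+2}-2h_{n+1}+h_n$. We distinguish three cases at $t=1$. In the first two, we prove the following claim.

> **Claim.** There are $c>0$ and $m'\ge1$ such that, at $t=1$, we have $c_{N,k}=c$ for all attainable $k\ge2$ and all $N\ge k+m'$.

*Case 1: $H_{m+1}(A)\ne H_m(A)$ for some $m$ and $A$.* Solving (9) with $n=m$ for $c_{N,k}$ gives a value that does not depend on $(N,k)$. This proves the claim.

*Case 2: $\Delta^2r_m\ne0$ for some $m$.* By continuity, this remains true on an open interval $J$ containing $t=1$. We work on $J$.

The vectors $(n+2,n,n_3,\dots,n_k)$ and $(n+1,n+1,n_3,\dots,n_k)$ belong to the same class. Subtracting (8) for the second from (8) for the first gives

$$
\Delta^2g_n=c_{N,k}\,\Delta^2r_n. \tag{10}
$$

This holds for attainable $k\ge3$ with $N-k\ge2n$, and also for $k=2$ with $N-k=2n$. Put $c=\Delta^2g_m/\Delta^2r_m$, a smooth function on $J$. Taking $n=m$ in (10) shows that

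$$
c_{N,k}=c\quad\text{for attainable }k\ge3\text{ and }N-k\ge2m,\qquad c_{2m+2,2}=c. \tag{11}
$$

In particular, $c>0$. It remains to treat $k=2$ with $N>2m+2$.

Since $k=3$ is attainable, (10) and (11) with $N$ large give $\Delta^2g_n=c\,\Delta^2r_n$ for every $n$. Hence $g_n=cr_n+xn+y$ for two functions $x$ and $y$ of $t$. Equation (8) becomes

$$
u_{N,k}+xN+yk=\phi_{N,k}+(c_{N,k}-c)\sum_jr_{n_j}. \tag{12}
$$

Suppose that $k\ge2$ is attainable, that $N-k\ge2m$, and that $c_{N,k}=c$ on $J$. Then $v_{N+1,k}=c\,v_{N,k}$, so

$$
u_{N+1,k}-u_{N,k}=-\partial_t\log c.
$$

Also $v_{N+2,k+1}=c\,v_{N+1,k+1}$. This follows from (11) if $k+1$ is attainable, and both sides vanish otherwise. Therefore $\phi_{N+1,k}=\phi_{N,k}$. Subtracting (12) for the class $(N,k)$ from (12) for the class $(N+1,k)$ leaves

$$
x-\partial_t\log c=(c_{N+1,k}-c)\sum_jr_{n_j}\qquad\text{for }\mathbf n\text{ in the class }(N+1,k). \tag{13}
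$$

For $k=3$, the right side vanishes by (11). So $x-\partial_t\log c=0$ on $J$. For $k=2$, the sum in (13) is positive, so $c_{N,2}=c$ on $J$ implies $c_{N+1,2}=c$ on $J$. Induction from $N=2m+2$ proves the claim.

In Cases 1 and 2, the claim gives $v_{N,k}=b_kc^N$ at $t=1$ for $k\ge2$ and $N-k\ge m'$, where $b_k=0$ if $k$ is not attainable. By (7), Lemma 4 applies with $W_n=c^nR_nH_n$. So $\Phi$ is of type I or II.

*Case 3: neither of the above.* At $t=1$, all the $H_n$ equal one distribution $H$, and $r_n=1+a(n-1)$ for some $a$. Positivity of the $r_n$ forces $a\ge0$. By (7) and Lemma 3, $\Phi$ is of type III. ∎

### A.5 Proof of Theorem 4

We have $\Gamma(n+\alpha)/\Gamma(\alpha)=\alpha(1+\alpha)_{n-1}$. So (1) is the hypothesis of Lemma 3(i) with $a=1/(1+\alpha)$, once factors depending only on $(N,k)$ are absorbed into $v$. Hence (4) holds with $\sigma=-\alpha$.

By the description in Section 2.2, the ranked normalized weights given $T>0$ follow a mixture of ranked symmetric Dirichlet laws with parameter $\alpha$ and finite length. That length is $L$, which proves necessity.

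Conversely, the Dirichlet moment formula gives, on $\{L\ge1\}$,

$$
\mathbb E\Big[\sum^{\neq}\prod_j(w_{l_j}/T)^{n_j}\ \Big|\ L,T\Big]=L^{\underline k}\,\frac{\Gamma(L\alpha)}{\Gamma(L\alpha+N)}\prod_j\frac{\Gamma(n_j+\alpha)}{\Gamma(\alpha)}.
$$

Multiplying by $e^{-tT}(tT)^N/N!$ and taking expectations gives (1) with the stated array. ∎

### A.6 Proof of Proposition 1

The ratio $\log(1+b/t_1)/\log(1+b/t_2)$ is continuous in $b>0$. It tends to $t_2/t_1$ as $b\downarrow0$ and to 1 as $b\to\infty$. Choose $b$ so that it is rational. Then there is $q>1$ such that $1+b/t_1$ and $1+b/t_2$ are both positive integer powers of $q$.

Let $\Theta$ be a single point, and put

$$
\mu=\sum_{j\in\mathbb Z}q^{-j/2}\,\delta_{q^j}.
$$

This measure has infinite mass near zero, and $\int\min(1,w)\,d\mu<\infty$. Let $\Phi$ be Poisson with intensity $\mu$ or $e^{-bw}\mu$, each with probability one half. Then $L=\infty$ almost surely.

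Put $\omega_n(t)=\int w^ne^{-tw}d\mu$. Shifting the index $j$ gives $\omega_n(qt)=q^{1/2-n}\omega_n(t)$. Consider the exposures $t=b/(q^i-1)$ for $i=1,2,\dots$, which include $t_1$ and $t_2$. They satisfy $t+b=q^it$. Applying the type II formula to each component gives

$$
f_t(\mathbf n)=\big(B_0+B_1\,q^{i(k/2-N)}\big)\prod_j\omega_{n_j}(t),
$$

where $B_0,B_1>0$ depend only on $t$. So $\Phi$ is Gibbs at each of these exposures.

Fix one such $t$, and use the notation of Section A.4. For types I and II, the table shows that $c_{N,2}$ does not depend on $N$. Here it is proportional to

$$
\frac{B_0+B_1q^{-iN}}{B_0+B_1q^{i(1-N)}},
$$

which is strictly increasing in $N$. This excludes types I and II.

For type III, $r_n$ is affine in $n$. The sequence $\omega_{n+1}(t)/\omega_1(t)$, $n\ge0$, would then be the moment sequence of a gamma distribution or a point mass. But it is the moment sequence of the distribution proportional to $we^{-tw}\mu$, which has infinitely many atoms and an exponential moment. This excludes type III. ∎
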